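# A Short Proof of Dense Integer-Complete Reachability Synthesis for Bounded Parametric Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata (PTAs) model real-time systems in which some delays are unknown. The parameter valuations that make a location reachable cannot be computed in general, even over a bounded domain. André, Lime and Roux proved that, on bounded PTAs with non-strict constraints, their algorithm RIEF terminates and returns a union of polyhedra containing only correct valuations and every correct integer one. We give a short, self-contained proof for the same algorithm. We round the dates of a single run, instead of studying the vertices and rays of symbolic states. The argument extends to strict constraints once the bounds of the automaton are multiplied by the number of clocks plus one. It also covers their unavoidability algorithm, provided its deadlock test accounts for target invariants. Their theorem on traces preservation is false as stated; we give counterexamples and prove a repaired version.

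## 1. Introduction

The correctness of a real-time system often depends on delays that are chosen late in its design. Timed automata [AD94] require these delays to be known, whereas parametric timed automata (PTAs) [AHV93] let them be parameters. Synthesis then asks for the parameter valuations under which a property holds, preferably as a finite union of polyhedra.

Exact synthesis is impossible in general. For bounded parameter domains, André, Lime and Roux [ALR15, ALR26] obtained a partial answer with three guarantees. Their reachability algorithm *terminates*. It is *sound*: every valuation it returns, integer or not, is correct. It is *integer-complete*: it returns every correct integer valuation. Our goal is a simpler proof of this theorem.

### 1.1. Related work

Whether some valuation makes a location reachable is undecidable [AHV93], even for bounded rational parameters [Mil00]. For bounded integer parameters, symbolic algorithms based on integer hulls are given in [JLR15], and an algorithm for LTL based on extrapolation in [BBBČ16].

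In [ALR15], integer hulls are combined with a parametric extrapolation to obtain dense results. Full proofs appear in [ALR26], together with an algorithm for traces preservation derived from [ACEF09, ALM20]. In [AA22], the same proof scheme is applied to a variant without integer hulls, which need not terminate. We know of no other proof of the theorem.

Our main tool is digitization [HMP92, OW03]: under non-strict constraints, the dates of a run can be rounded to integers. Under strict constraints, no fixed sampling rate suffices in general [AKY10]. We then move just one state of the run onto a grid, using two known ideas: grids for clock regions [GPV94], and increasing bijections of the time line that commute with a translation [BL12].

### 1.2. Contribution

The algorithms of [ALR26] stop exploring a branch when a certain abstraction of the symbolic state, which we call its *key*, repeats. We show that there are finitely many keys, and that two paths with equal keys have the same continuations at every integer valuation. For bounded PTAs with non-strict constraints, this gives the following results.

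1. The reachability algorithm RIEF terminates, is sound and is integer-complete (Theorem 4.1). This is the main result of [ALR26], namely its Theorems 4.2 and 4.3.
2. The same holds for the unavoidability algorithm RIAF, once its deadlock test accounts for target invariants (Theorem 4.3). Soundness fails without this correction.
3. The traces preservation algorithm RITP is neither sound nor, in general, integer-complete. A filter on its output makes it sound, and the result is integer-complete if traces determine edges (Theorem 4.7).

Non-strictness is also the standing assumption of the proofs in [ALR26]. We remove it by a change of time unit (Theorem 4.9).

### 1.3. Comparison with [ALR26]

The algorithms and the extrapolation come from [ALR15, ALR26], as does the idea of shortening a run at a repetition. Their proof shows that the integer hull preserves the *whole slice* of an extrapolated state at an integer valuation. This uses the integrality of zones and the commutation of extrapolation with slicing. Finiteness is obtained from vertices and extremal rays, and soundness from the algorithms of [JLR15].

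We need none of these steps. It is enough that the hull keeps *one point of one run*. After rounding, that point is an integer point, which the hull keeps by definition. The reachability proof thus consists of Lemmas 3.2–3.4, Proposition 3.5 and the choice of a shortest path. Its only outside ingredient is that the polyhedral operations in the algorithm yield computable polyhedra.

### 1.4. Outline

Section 2 fixes the notation. Section 3 proves the two facts about keys. Section 4 applies them to the three algorithms and then treats strict constraints. Section 5 concludes.

## 2. Preliminaries

### 2.1. Clocks, parameters and constraints

Let $X$ and $P$ be finite sets of *clocks* and *parameters*. A clock valuation $w\in\mathbb R_+^X$ and a parameter valuation $v\in\mathbb R_+^P$ form a point $w|v$. The valuation $w+d$ adds $d$ to every clock, and $[w]_R$ sets the clocks of $R\subseteq X$ to zero.

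A *bound* is an affine function of the parameters with integer coefficients. A *clock constraint* is a conjunction of inequalities $x\bowtie b$, where $x$ is a clock, $b$ is a bound and ${\bowtie}\in\{<,\le,\ge,>\}$. We identify a constraint with its set of solutions.

A *polyhedron* is defined by finitely many linear inequalities, strict or not, with integer coefficients. For a set $\mathbf C$ of points, let
$$v(\mathbf C)=\{w : w|v\in\mathbf C\},\qquad \mathbf C{\downarrow_P}=\{v : v(\mathbf C)\ne\emptyset\}.$$
The sets $\mathbf C^\nearrow$, $\mathbf C^\swarrow$ and $[\mathbf C]_R$ are obtained by letting time pass forward, letting it pass backward, and resetting $R$. By Fourier–Motzkin elimination, these three operations and projection map polyhedra to computable polyhedra [Sch86].

Parameters are rational in [ALR26]. Allowing real values changes no test in the algorithms, since every non-empty polyhedron contains a rational point.

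### 2.2. Parametric timed automata

**Definition 2.1.** A *bounded PTA* is a tuple $\mathcal A=(\Sigma,L,\ell_0,X,P,PD,I,E)$, where:

- $\Sigma$ and $L$ are finite sets of actions and locations, and $\ell_0\in L$ is initial;
- the parameter domain $PD$ is a product of closed intervals with endpoints in $\mathbb N$;
- the invariant $I(\ell)$ of each location $\ell$ is a clock constraint;
- $E$ is a finite set of edges $e=(\ell,g,a,R,\ell')$, with source $\ell$, guard $g$ (a clock constraint), action $a$, reset set $R$ and target $\ell'$.

The PTA is *closed* if its guards and invariants use only $\le$ and $\ge$.

Parameter valuations are taken in $PD$, and we assume $\vec 0|v\in I(\ell_0)$ for each of them.

#### 2.2.1. Concrete semantics

The *states* of the timed automaton $v(\mathcal A)$ are the pairs $(\ell,w)$ with $w|v\in I(\ell)$. A delay $d\ge0$ leads from $(\ell,w)$ to $(\ell,w+d)$ if the latter is a state; the invariant then holds in between, by convexity. An edge $(\ell,g,a,R,\ell')$ leads from $(\ell,w)$ to $(\ell',[w]_R)$ if the latter is a state and $w|v\in g$.

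A *run* starts in $(\ell_0,\vec0)$ and alternates delays and edges. A finite run begins and ends with a delay, possibly zero. A *deadlock* is a state from which no edge can be taken, even after a delay. As in the proof of [ALR26, Theorem 4.5], a run is *maximal* if it is infinite or ends in a deadlock.

A *path* $\pi$ is a finite sequence of consecutive edges from $\ell_0$. Its last location is $\ell_\pi$, and the empty path is $\varepsilon$. A path is *feasible* for $v$ if some run of $v(\mathcal A)$ follows it. Its *trace* is its alternating sequence of locations and actions. The traces of $v(\mathcal A)$ are those of the paths feasible for $v$.

#### 2.2.2. Symbolic semantics

The *symbolic state* of a path $\pi$ is $(\ell_\pi,\mathbf C_\pi)$, where, for $e=(\ell_\pi,g,a,R,\ell')$,
$$\mathbf C_\varepsilon=(\{\vec0\}\times PD)^\nearrow\cap I(\ell_0),\qquad \mathbf C_{\pi e}=\big([\mathbf C_\pi\cap g]_R\cap I(\ell')\big)^\nearrow\cap I(\ell').$$
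The first formula transcribes the initial delay, and the second an edge followed by a delay. Hence, by induction on $\pi$,
$$w|v\in\mathbf C_\pi\iff\text{some run of }v(\mathcal A)\text{ along }\pi\text{ ends in }(\ell_\pi,w).\tag{1}$$
So $\mathbf F_\pi=\mathbf C_\pi{\downarrow_P}$ is the set of valuations for which $\pi$ is feasible. It is a polyhedron, and therefore convex.

#### 2.2.3. Integer hulls

The *integer hull* $\mathsf{IH}(\mathbf C)$ of a polyhedron is the convex hull of its integer points. It is a computable polyhedron [Sch86]; a strict inequality $a\cdot u<c$ is first replaced by $a\cdot u\le c-1$. On a finite union of polyhedra, $\mathsf{IH}$ is applied to each member. In both cases,
$$\{\text{integer points of }\mathbf C\}\subseteq\mathsf{IH}(\mathbf C)\subseteq\mathbf C.\tag{2}$$

#### 2.2.4. Computation problems

A set $G\subseteq L$ is *reachable* in $v(\mathcal A)$ if some run visits it, and *unavoidable* if every maximal run does. We seek the valuations $v$ for which $G$ is reachable, those for which $G$ is unavoidable, and those for which $v(\mathcal A)$ has the same traces as a given $v_0(\mathcal A)$.

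## 3. Parametric extrapolation

Fix a bounded PTA $\mathcal A$, and $M\in\mathbb N$ strictly greater than every value taken on $PD$ by a bound of $\mathcal A$.

### 3.1. Defining extrapolation

The extrapolation of [ALR26] treats each clock $x$ in turn. It keeps the part of a polyhedron where $x\le M$. In the part where $x\ge M$, it lets $x$ take any value of at least $M$. The result has one piece for each set of large clocks.

**Definition 3.1.** For a polyhedron $\mathbf C$ and $Y\subseteq X$, let $\mathsf{Ext}_Y(\mathbf C)$ be the polyhedron of the points $w|v$ for which some $w'|v\in\mathbf C$ satisfies
$$w(x)=w'(x)\le M\ \text{ for }x\notin Y,\qquad w(x),w'(x)\ge M\ \text{ for }x\in Y.$$
Let $\mathsf{Ext}(\mathbf C)=\bigcup_Y\mathsf{Ext}_Y(\mathbf C)$. The *key* of a path $\pi$ is the pair $(\ell_\pi,\mathbf H_\pi)$, where
$$\mathbf H_\pi=\mathsf{IH}(\mathsf{Ext}(\mathbf C_\pi))=\bigcup_Y\mathsf{IH}(\mathsf{Ext}_Y(\mathbf C_\pi)).$$

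Write $w\approx w'$ if, for every clock, the two values are equal or both at least $M$. This is the usual maximal-constant equivalence [AD94, BBLP06]. By definition,
$$\mathbf C\subseteq\mathsf{Ext}(\mathbf C)=\{w|v : w'|v\in\mathbf C\text{ for some }w'\approx w\}.\tag{3}$$

We follow the version of $\mathsf{Ext}$ in [ALR26, Section 3.3]. Our proofs also apply to the version in [ALR26, Definition 3.3]: replace "$\ge M$" by "$>M$" in both $\mathsf{Ext}_Y$ and $\approx$.

### 3.2. Replaying and rounding runs

**Lemma 3.2 (Replaying).** *Let $w\approx w'$. Any sequence of delays and edges that $v(\mathcal A)$ can perform from $(\ell,w)$ can be performed from $(\ell,w')$, and the resulting clock valuations are again equivalent.*

*Proof.* All bounds are below $M$, so equivalent valuations satisfy the same guards and invariants. A common delay or a common reset preserves $\approx$. ∎

The next lemma is the digitization argument of [HMP92].

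**Lemma 3.3 (Rounding).** *Let $\mathcal A$ be closed and let $v$ be an integer valuation. If $\pi$ is feasible for $v$, then $v(\mathcal A)$ has a run along $\pi$ with integer delays.*

*Proof.* Describe a run along $\pi=e_1\cdots e_n$ by its dates $0=t_0\le t_1\le\dots\le t_{n+1}$, where $e_i$ is taken at $t_i$ and the run ends at $t_{n+1}$. Just before or after an edge, and at the end of the run, the value of a clock is a difference $t_i-t_j$ whose indices are determined by $\pi$.

The dates therefore describe a run exactly when they satisfy a system of inequalities $t_i\le t_j+c$. Each $c$ is an integer, because $v$ is. Such an inequality implies $\lfloor t_i\rfloor\le\lfloor t_j\rfloor+c$, so the dates $\lfloor t_i\rfloor$ also describe a run. ∎

### 3.3. Extrapolation and integer hulls

**Lemma 3.4.** *There are finitely many keys.*

*Proof.* Membership of a point in $\mathsf{Ext}_Y(\mathbf C_\pi)$ is unchanged when its clock values above $M+1$ are lowered to $M+1$. So the integer points of this piece are determined by those in the finite set
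$$B=\{0,\dots,M+1\}^X\times(PD\cap\mathbb N^P).$$
A key is thus determined by a location and one subset of $B$ for each $Y\subseteq X$. ∎

**Proposition 3.5.** *Let $\mathcal A$ be closed, let $v$ be an integer valuation, and let $\alpha,\beta$ be paths with the same key. For every sequence $\sigma$ of edges, $\alpha\sigma$ is feasible for $v$ if and only if $\beta\sigma$ is.*

*Proof.* Suppose that $\beta\sigma$ is feasible. By Lemma 3.3, it has a run whose clock valuation $w$ just after $\beta$ is integer. Then $w|v$ is an integer point of $\mathbf C_\beta$, so (2) and (3) give
$$w|v\in\mathbf H_\beta=\mathbf H_\alpha\subseteq\mathsf{Ext}(\mathbf C_\alpha).$$
By (3) and (1), some run along $\alpha$ ends with a valuation $w'\approx w$. By Lemma 3.2, that run continues along $\sigma$. The converse is symmetric. ∎

## 4. Integer-complete dense parametric algorithms

**Principle of the three algorithms.** A recursive call in [ALR26] receives the symbolic state of a path $\pi$ and a set $\mathbf{Passed}$, which holds the keys of the proper prefixes of $\pi$. Both are determined by $\pi$, so we take $\pi$ as the argument. The initial call is on $\varepsilon$. We call $\pi$ *repeated* if one of its proper prefixes has the same key, and *visited* if a call is made on it.

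No algorithm recurses from a repeated path. By Lemma 3.4, the recursion depth is bounded, and each call makes at most $|E|$ further calls. **Hence all three algorithms terminate**, and return finite unions of polyhedra.

In the recursions below, $e$ ranges over the edges leaving $\ell_\pi$ such that $\mathbf C_{\pi e}\neq\emptyset$, and $\neg$ denotes complement in $\mathbb R_+^P$.

### 4.1. Parametric reachability: RIEF

Algorithm 1 of [ALR26] is the recursion
$$\mathsf{RIEF}(\pi)=\begin{cases}\mathbf F_\pi&\text{if }\ell_\pi\in G,\\ \emptyset&\text{if }\ell_\pi\notin G\text{ and }\pi\text{ is repeated},\\ \bigcup_e\mathsf{RIEF}(\pi e)&\text{otherwise.}\end{cases}$$
A path with $\mathbf C_\pi\ne\emptyset$ is visited exactly when none of its proper prefixes is repeated or ends in $G$.

**Theorem 4.1.** *On a closed bounded PTA, RIEF terminates, and its result $\mathbf K$ satisfies:*

1. *Soundness: if $v\in\mathbf K$, then $G$ is reachable in $v(\mathcal A)$.*
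2. *Integer completeness: if $v$ is an integer valuation and $G$ is reachable in $v(\mathcal A)$, then $v\in\mathbf K$.*

*Proof.* Termination was shown above. The result $\mathbf K$ is the union of the sets $\mathbf F_\pi$ over the visited paths that end in $G$, which gives soundness.

For integer completeness, let $\pi$ be a shortest path that ends in $G$ and is feasible for $v$. No proper prefix of $\pi$ ends in $G$. Suppose that $\pi=\beta\sigma$, where $\beta$ has the same key as a proper prefix $\alpha$ of $\beta$. Then $\alpha\sigma$ is shorter than $\pi$, ends in $G$, and is feasible for $v$ by Proposition 3.5. This contradicts the choice of $\pi$. So $\pi$ is visited, and $v\in\mathbf F_\pi\subseteq\mathbf K$. ∎

**Remark 4.2 (Convex combinations).** Suppose that one path to $G$ is feasible for every member of a set $V$ of integer valuations. The same argument, applied to a shortest such path $\pi$, gives $\mathrm{Conv}(V)\subseteq\mathbf F_\pi\subseteq\mathbf K$. The common path cannot be dispensed with: if $G$ is entered by two edges requiring $p=0$ and $p=1$ respectively, soundness excludes $p=\frac12$.

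### 4.2. Parametric unavoidability: RIAF

For $e=(\ell,g,a,R,\ell')$, let $\mathrm{en}(e)=\{w|v\in g : [w]_R|v\in I(\ell')\}$, and define
$$\mathbf D_\pi=\Big(\mathbf C_\pi\setminus\bigcup_e\big(\mathbf C_\pi\cap\mathrm{en}(e)\big)^\swarrow\Big){\downarrow_P}.$$
By (1), $v\in\mathbf D_\pi$ exactly when some run of $v(\mathcal A)$ along $\pi$ ends in a deadlock. Let
$$\mathsf{RIAF}(\pi)=\begin{cases}\mathbf F_\pi&\text{if }\ell_\pi\in G,\\ \emptyset&\text{if }\ell_\pi\notin G\text{ and }\pi\text{ is repeated},\\ (\mathbf F_\pi\setminus\mathbf D_\pi)\cap\bigcap_e\big(\mathsf{RIAF}(\pi e)\cup\neg\mathbf F_{\pi e}\big)&\text{otherwise.}\end{cases}$$

This is Algorithm 2 of [ALR26], except that the printed algorithm uses $g$ in place of $\mathrm{en}(e)$. The two coincide when every guard ensures the target invariant after the reset. In general the printed version returns a superset of ours, so it is also integer-complete, but it can be unsound (Example 4.4).

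**Theorem 4.3.** *On a closed bounded PTA, RIAF as defined above terminates, and its result $\mathbf K$ satisfies:*

1. *Soundness: if $v\in\mathbf K$, then $G$ is unavoidable in $v(\mathcal A)$.*
2. *Integer completeness: if $v$ is an integer valuation and $G$ is unavoidable in $v(\mathcal A)$, then $v\in\mathbf K$.*

*Proof.* Call a visited path $\pi$ *bad* if it is feasible for $v$, avoids $G$, and either is repeated or satisfies $v\in\mathbf D_\pi$. For a visited path $\pi$ feasible for $v$, the recursion excludes $v$ from $\mathsf{RIAF}(\pi)$ exactly when $\pi$ is bad, or $v\notin\mathsf{RIAF}(\pi e)$ for some visited $\pi e$ feasible for $v$. The tree of calls is finite, so $v\notin\mathbf K$ if and only if a bad path exists.

1. *Soundness.* Suppose that a maximal run avoids $G$, and let $\pi$ be the longest visited prefix of its sequence of edges. If $\pi$ is not repeated, it is the whole sequence, since otherwise the next prefix would be visited. In that case the run ends in a deadlock and $v\in\mathbf D_\pi$. Either way, $\pi$ is bad.

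2. *Integer completeness.* Let $v$ be integer and let $\pi$ be bad. If $v\in\mathbf D_\pi$, a finite maximal run avoids $G$. Otherwise $\pi=\alpha\gamma$, where $\gamma$ is non-empty and $\alpha$ has the same key as $\alpha\gamma$. Proposition 3.5 with $\sigma=\gamma^n$ shows by induction that every $\alpha\gamma^n$ is feasible.

   Integer clock valuations fall into finitely many $\approx$-classes. Choose $n$ larger than their number and, by Lemma 3.3, a run along $\alpha\gamma^n$ with integer delays. Its valuations just after $\alpha\gamma^i$ and $\alpha\gamma^j$ are equivalent for some $i<j$. By Lemma 3.2, the segment between them can be repeated forever. This infinite run avoids $G$. ∎

**Example 4.4.** Let $p\in[0,1]$. Take one edge from $\ell_0$ to $\ell_1$, with guard $x\ge1$ and no reset. Let the invariants be $x\le1$ in $\ell_0$ and $x\le p$ in $\ell_1$, and let $G=\{\ell_1\}$. The guard can be reached by waiting from every state in $\ell_0$, so the printed algorithm detects no deadlock and returns $[0,1]$. Yet $G$ is unreachable for $p<1$.

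### 4.3. Parametric traces preservation: RITP

#### 4.3.1. The algorithm

Fix an integer reference valuation $v_0$. Algorithm 3 of [ALR26] is the recursion
$$\mathsf{RITP}(\pi)=\begin{cases}\mathsf{IH}(\neg\mathbf F_\pi)&\text{if }v_0\notin\mathbf F_\pi,\\ \mathbf H_\pi{\downarrow_P}&\text{if }v_0\in\mathbf F_\pi\text{ and }\pi\text{ is repeated},\\ \mathbf H_\pi{\downarrow_P}\cap\bigcap_e\mathsf{RITP}(\pi e)&\text{otherwise.}\end{cases}$$
Theorem 4.16 of [ALR26] asserts that it is sound and integer-complete. Both assertions fail, already on closed PTAs.

#### 4.3.2. Examples

**Example 4.5 (Soundness fails).** Let $p\in[0,1]$ and $v_0(p)=0$. Location $\ell_0$ has invariant $x\le p\wedge x\le1-p$. It has an unguarded loop $a$ that resets $x$, and an edge $b$ to $\ell_1$ with guard $y\ge1$. With $m=\min(p,1-p)\le\frac12$, we have
$$\mathbf C_\varepsilon=\{0\le x=y\le m\},\qquad \mathbf C_a=\{0\le x\le m,\ 0\le y-x\le m\},\qquad\mathbf C_b=\emptyset.$$
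Extrapolation leaves these sets unchanged. The integer points of both $\mathbf C_\varepsilon$ and $\mathbf C_a$ are those with $x=y=0$ and $p\in\{0,1\}$. So the path $a$ is repeated, and RITP returns $[0,1]$. However, $ab$ is feasible for $p=\frac12$, whereas for $p=0$ time cannot pass in $\ell_0$ and $b$ is never taken.

**Example 4.6 (Integer completeness fails).** Let $p\in[0,1]$ and $v_0(p)=1$. Take two edges from $\ell_0$ to $\ell_1$ with the same action, one unguarded and one with guard $1\le x\le p$. All valuations give the same traces, but RITP excludes $p=0$. This problem does not arise for the deterministic PTAs considered in [ALM20].

#### 4.3.3. Termination and soundness

A *cut* is a visited path $\beta$ that is repeated and feasible for $v_0$. Let $\beta^\circ$ be its proper prefix with the same key. Let $\mathbf S$ consist of the integer valuations of $PD$, together with the valuations $v\in PD$ such that
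$$v(\mathsf{Ext}(\mathbf C_\beta))=v(\mathsf{Ext}(\mathbf C_{\beta^\circ}))\quad\text{for every cut }\beta.\tag{4}$$
There are finitely many cuts. At each one, the valuations violating (4) form the projection of a symmetric difference of finite unions of polyhedra. So $\mathbf S$ is a computable finite union of polyhedra.

**Theorem 4.7.** *On a closed bounded PTA with an integer reference valuation $v_0$, RITP terminates, and its result $\mathbf K$ satisfies:*

1. *Soundness after filtering: if $v\in\mathbf K\cap\mathbf S$, then $v$ and $v_0$ have the same feasible paths, and hence the same traces.*
2. *Integer completeness: if $v$ is an integer valuation with the same feasible paths as $v_0$, then $v\in\mathbf K\cap\mathbf S$. Equality of traces suffices if each edge is determined by its source, action and target.*

*Proof.* The result $\mathbf K$ is an intersection with one term for each visited path $\pi$. This term is $\mathbf H_\pi{\downarrow_P}\subseteq\mathbf F_\pi$ if $v_0\in\mathbf F_\pi$, and $\mathsf{IH}(\neg\mathbf F_\pi)\subseteq\neg\mathbf F_\pi$ otherwise. So every $v\in\mathbf K$ agrees with $v_0$ on the feasibility of visited paths.

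1. *Soundness.* Let $\beta$ be a cut. For each valuation in $\mathbf S$, the path $\beta\sigma$ is feasible if and only if $\beta^\circ\sigma$ is. For integer valuations, this is Proposition 3.5. For the others, (4) and (3) show that every clock valuation reached along one of $\beta,\beta^\circ$ is equivalent to one reached along the other, and Lemma 3.2 applies.

   Suppose that some path is feasible for exactly one of $v$ and $v_0$, and let $\pi$ be a shortest one. Its proper prefixes are feasible for both. Since $\pi$ is not visited, $\pi=\beta\sigma$ for some cut $\beta$. Then the shorter path $\beta^\circ\sigma$ is also feasible for exactly one of $v$ and $v_0$, a contradiction.

2. *Integer completeness.* Let $\pi$ be visited. If $v_0\in\mathbf F_\pi$, then $v\in\mathbf F_\pi$. Lemma 3.3 gives an integer point $w|v\in\mathbf C_\pi$, so $v\in\mathbf H_\pi{\downarrow_P}$. Otherwise $v$ is an integer point of $\neg\mathbf F_\pi$, and so lies in its integer hull. Thus $v\in\mathbf K$, and $v\in\mathbf S$ by definition. Under the last hypothesis, a trace determines its path. ∎

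### 4.4. Strict constraints

A polyhedron with strict inequalities may have too few integer points. For instance, let an unguarded edge without reset lead from $\ell_0$ to a location with invariant $0<x<1$. Give that location a loop resetting $y$, and an edge to $G$ with guard $y\le0$. The hulls before and after the loop are both empty, so RIEF stops and misses $G$.

For strict constraints, [ALR26] refers to an adapted integer hull discussed in [JLR15]. We instead keep the ordinary hull and change the unit of time.

Let $\mathcal A$ be any bounded PTA and let $N=|X|+1$. Obtain $\mathcal A^N$ by multiplying every bound by $N$, leaving $PD$ unchanged. The runs of $v(\mathcal A^N)$ are those of $v(\mathcal A)$ with all delays multiplied by $N$. The two PTAs therefore have the same feasible paths and the same solutions to all three problems.

**Lemma 4.8.** *If $v$ is an integer valuation and $\beta\sigma$ is feasible for $v$, then $v(\mathcal A^N)$ has a run along $\beta\sigma$ whose clock valuation just after $\beta$ is integer.*

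*Proof.* As in Lemma 3.3, the runs along $\beta\sigma$ are described by inequalities $t_i\bowtie t_j+c$. They may now be strict, but every $c$ is a multiple of $N$.

Take one such run. Let $T$ contain the date at which $\beta$ is completed and, for each clock, the date of its last reset along $\beta$ (or $0$ if there is none). Let $r_0<\dots<r_{k-1}$ be the distinct residues of these dates modulo $N$, taken in $[0,N)$. Then $k\le N$. Define
$$f(r_i+qN)=i+qN\qquad(0\le i<k,\ q\in\mathbb Z),$$
and extend $f$ to $\mathbb R$ by linear interpolation.

The function $f$ is strictly increasing, because $k\le N$, and satisfies $f(t+N)=f(t)+N$. It therefore preserves all the inequalities, so the dates $f(t_i)-f(0)$ describe a run. In this run, the clock values just after $\beta$ are differences of elements of $f(T)\subseteq\mathbb Z$. ∎

**Theorem 4.9.** *The conclusions of Theorems 4.1, 4.3 and 4.7 hold for every bounded PTA $\mathcal A$, provided that $M$, the algorithms' results and $\mathbf S$ are computed on $\mathcal A^N$.*

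*Proof.* Closedness was used only through Lemma 3.3, in three places. Proposition 3.5 and Theorem 4.7(2) need an integer clock valuation at just one position of a run, which Lemma 4.8 provides.

The third use is the construction of an infinite run in Theorem 4.3(2). Here we use region equivalence [AD94]. For a timed automaton with integer constants, this is an equivalence of finite index on states with the following property: if $s$ and $s'$ are equivalent, and $s$ reaches $u$ by a delay and an edge $e$, then $s'$ reaches a state equivalent to $u$ by some delay and $e$.

For large $n$, any run along $\alpha\gamma^n$ is in equivalent states just after $\alpha\gamma^i$ and $\alpha\gamma^j$, for some $i<j$. The edge sequence $\gamma^{j-i}$ can then be repeated forever. ∎

## 5. Conclusion

### 5.1. Summary

The reachability theorem of [ALR26] follows from two facts about closed bounded PTAs. A key is determined by integer points in a fixed finite box, which gives termination. A rounded run passes through integer points, so a shortest path to the goal at an integer valuation never repeats a key, which gives integer completeness. The same facts handle the corrected algorithms for unavoidability and traces preservation. A change of time unit extends the results to strict constraints.

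### 5.2. Future works

The filter of Theorem 4.7 may discard correct non-integer valuations, and a weaker sound filter would be useful. We have not measured the practical cost of this filter, or of the rescaling in Theorem 4.9.
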